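# Local Steps Can Save Computation: Tight Rates for Model Averaging on Smooth Quasi-Convex Losses under Error Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Model averaging alternates $T$ local gradient steps with one round of communication. For quasi-convex losses, Zhang and Li proved linear convergence when the local optimal sets are intersecting affine subspaces and every node trains to convergence. They gave no rate for finite $T$. We determine the rate for every $T$ under the regularity conditions of their convex theory: the losses are $L$-smooth and satisfy an error bound with condition number $\kappa$, and their optimal sets intersect with separation constant $c$. For $c\ge3$ and unrestricted dimension, the worst-case number of rounds needed to shrink the distance to the common optimal set by a factor $\varepsilon\le 1/8$ is

$$\Theta\left(c^2\Big(1+\frac{\kappa^2}{T\sqrt{T+\kappa}}\Big)\log\frac1\varepsilon\right).$$

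The upper bound uses step size $1/L$. The lower bound holds for two nodes with affine optimal sets and any shared step sizes below $2/L$. The speedup from local steps is therefore superlinear for $\kappa\le T\le\kappa^{4/3}$. The choice $T\approx\kappa^{4/3}$ minimizes worst-case communication and computation together, up to constants, and saves a factor of order $\kappa^{1/6}$ in gradient evaluations over communicating at every step.

## 1 Introduction

Suppose that $m$ nodes wish to minimize

$$f(x)=\frac1m\sum_{i=1}^m f_i(x),\qquad f_i:\mathbb R^d\to\mathbb R, \tag{1}$$

where only node $i$ has access to $f_i$. In model averaging, every node runs $T$ steps of gradient descent (GD) on its own loss, and a server averages the results. The case $T=1$ is GD on $f$. A larger $T$ is usually regarded as a way of buying less communication with more computation.

Zhang and Li [1] studied this method for over-parameterized models, where the local losses share a minimizer. For convex losses they proved a linear rate under an error bound and a separation condition. For quasi-convex losses they proved a linear rate when $T=\infty$ and the optimal sets are affine, in which case convergent local training is an orthogonal projection. They remarked that a small $T$ can be arbitrarily slow in the quasi-convex setting, and their analysis of the best $T$ covers only convex losses. This leaves two questions:

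- **Question 1:** *If convexity is weakened to quasi-convexity and the other conditions are kept, what is the best possible rate for a given $T$?*
- **Question 2:** *Must less communication then be paid for with more computation?*

We answer both under the following assumptions, all of which appear in [1]. Let $S_i$ be the set of minimizers of $f_i$.

**Assumption 1.** The set $S=\bigcap_i S_i$ is non-empty.

**Assumption 2.** Each $f_i$ is quasi-convex (its sublevel sets are convex) and $L$-smooth (its gradient is $L$-Lipschitz).

**Assumption 3.** For some $0<\mu\le L$, we have $\|\nabla f_i(x)\|\ge\mu\, d(x,S_i)$ for all $i$ and $x$.

**Assumption 4.** For some $c\ge1$, we have $d(x,S)\le \frac cm\sum_i d(x,S_i)$ for all $x$.

Assumption 3 is an error bound, called restricted strong convexity in [1]. Put

$$\kappa=\frac L\mu,\qquad Q(T)=c^2\Big(1+\frac{\kappa^2}{T\sqrt{T+\kappa}}\Big),\qquad Q(\infty)=c^2 .$$

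With step size $1/L$, we show that $O(Q(T)\log(1/\varepsilon))$ rounds suffice (Theorem 3). For $c\ge3$, in high enough dimension, this many rounds are necessary for any shared step sizes below $2/L$ (Theorem 8). Omitting constants and the factor $\log(1/\varepsilon)$, there are three regimes.

| Local steps | Rounds | Gradients per node |
|---|---|---|
| $1\le T\le\kappa$ | $c^2\kappa^{3/2}/T$ | $c^2\kappa^{3/2}$ |
| $\kappa\le T\le\kappa^{4/3}$ | $c^2\kappa^2/T^{3/2}$ | $c^2\kappa^2/\sqrt T$ |
| $T\ge\kappa^{4/3}$ | $c^2$ | $c^2T$ |

In the middle regime both costs fall as $T$ grows, so the answer to Question 2 is no. The same construction shows that, for large $\kappa$, GD on a single loss satisfying Assumptions 1–3 has worst-case complexity $\Theta(\kappa^{4/3}\log(1/\varepsilon))$ (Theorem 9).

Later work on shared minimizers includes the convex upper bounds of Koloskova et al. [2] and Qin, Etesami and Uribe [3]. Under a similarity condition, [3] obtains a speedup linear in $T$, while its non-convex bound uses a step size of order $1/T$ and shows no speedup. Patel et al. [4] prove that a shared minimizer alone does not make local steps useful for convex losses. For one function, rates of order $\kappa^2$ appear under strong quasi-convexity [5], and are tight for a different class defined by a restricted secant inequality [6]. We are not aware of an earlier tight rate under Assumptions 1–4.

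Several ingredients below are borrowed. Inequality (2) is Nesterov's supporting-hyperplane argument [7, Section 3.2], which was applied to smooth quasi-convex functions in [8]. The passage from an error bound to quadratic growth is standard; see [9]. Counting disagreement between nodes as progress is an idea from [3]. Hard instances that handle one coordinate at a time are familiar from [7, 10, 11], and Bolte and Pauwels [12] build smooth planar counterexamples from nested convex sets. The main new ingredient is a multiscale construction that makes such an instance quasi-convex with a smoothness constant independent of its length.

*Notation:* The norm is Euclidean, $d(x,S)$ is the distance from $x$ to $S$, and $P_V$ is the orthogonal projection onto a subspace $V$. We write $u_+=\max\{u,0\}$ and let $\mathbf 1$ be an all-ones vector. Vector inequalities are coordinatewise. The symbols $\lesssim$, $\gtrsim$ and $C$ hide or denote absolute constants.

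## 2 Linear Convergence for Quasi-Convex Cases

We study the following method. When $T_i=\infty$, node $i$ returns the limit of its iterates.

> **Algorithm 1: Model averaging, round $n$**
>
> **Worker $i$:** Set $x_n^{i,0}=x_n$. For $0\le t<T_i$, set $x_n^{i,t+1}=x_n^{i,t}-\eta\nabla f_i(x_n^{i,t})$.
>
> **Server:** Set $x_{n+1}=\frac1m\sum_i x_n^{i,T_i}$.

We normalize every loss to have minimum value $0$. The first lemma replaces the co-coercivity argument of [1].

**Lemma 1.** *Let $F$ be quasi-convex and $L$-smooth, with minimum value $0$ attained at $x^*$. For every $x$ and every $0<\eta\le1/L$,*

$$\langle\nabla F(x),x-x^*\rangle\ge\|\nabla F(x)\|\sqrt{2F(x)/L}, \tag{2}$$

$$\|x-\eta\nabla F(x)-x^*\|^2\le\|x-x^*\|^2-\eta\langle\nabla F(x),x-x^*\rangle. \tag{3}$$

**Proof:** We may assume $g=\nabla F(x)\ne0$. By smoothness, the point $u=x^*+\sqrt{2F(x)/L}\,g/\|g\|$ satisfies $F(u)\le F(x)$. Quasi-convexity gives $\langle g,u-x\rangle\le0$, which is (2).

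Smoothness also gives $\|g\|^2\le2LF(x)$. With (2), this yields $\eta\|g\|^2\le\langle g,x-x^*\rangle$. Expanding the square proves (3). $\square$

In a long local run that does not approach $S_i$, the loss keeps decreasing, so it must have been large for most of the run. By (2), each step then makes more progress. This is the source of the superlinear speedup.

**Lemma 2.** *Let Assumptions 1–3 hold, and let $x^0,x^1,\dots$ be GD iterates for $f_i$ with step size $1/L$. They converge to a point $x^\infty\in S_i$. For finite $T\ge1$, every $T\le T'\le\infty$ and every $x^*\in S_i$,*

$$\|x^{T'}-x^*\|^2+\gamma_T\,d(x^{T'},S_i)^2\le\|x^0-x^*\|^2,\qquad \gamma_T=\frac{T\sqrt{T+\kappa}}{2\kappa^2}.$$

**Proof:** Scale so that $L=1$, and put $\rho=d(x^T,S_i)$. We first show that $f_i(x^T)\ge\mu\rho^2/4$. If $\rho>0$, let $u$ minimize $f_i(u)+\frac{\mu\rho}2\|u-x^T\|$. Then $\|\nabla f_i(u)\|\le\mu\rho/2$, so $d(u,S_i)\le\rho/2$ and $\|u-x^T\|\ge\rho/2$. Comparing the objective at $u$ and at $x^T$ proves the claim.

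By Lemma 1, the distance to every point of $S_i$ is non-increasing. Hence $\|\nabla f_i(x^t)\|\ge\mu\rho$ for $t\le T$. The descent lemma gives

$$2f_i(x^t)\ge2f_i(x^T)+\sum_{j=t}^{T-1}\|\nabla f_i(x^j)\|^2\ge\mu^2\rho^2(\kappa/2+T-t).$$

Summing (3) and using (2), we obtain

$$\|x^0-x^*\|^2-\|x^T-x^*\|^2\ge\mu^2\rho^2\sum_{j=1}^T\sqrt{\kappa/2+j}\ge\gamma_T\rho^2 .$$

The last step pairs $j$ with $T+1-j$ and uses $\sqrt a+\sqrt b\ge\sqrt{a+b}$.

Since $\gamma_T$ increases to infinity, this proves the inequality for every finite $T'$ and shows that $d(x^t,S_i)\to0$. The iterates have a cluster point in $S_i$, and their distance to it is non-increasing, so they converge. Taking limits covers $T'=\infty$. $\square$

**Theorem 3.** *Let Assumptions 1–4 hold, let $\eta=1/L$, and let $1\le T\le T_i\le\infty$ for all $i$. Then*

$$d(x_n,S)^2\le\Big(1+\frac1{2Q(T)}\Big)^{-n}d(x_0,S)^2 .$$

**Proof:** It suffices to treat finite $T$ and then let $T\to\infty$. Write $u_i=x_n^{i,T_i}$, and let $x^*$ be the point of $S$ nearest to $x_n$. Lemma 2 and the variance identity give

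$$\|x_{n+1}-x^*\|^2+\frac1m\sum_i\Big(\|u_i-x_{n+1}\|^2+\gamma_Td(u_i,S_i)^2\Big)\le d(x_n,S)^2 .$$

By the triangle and Cauchy–Schwarz inequalities, the $i$-th summand is at least $d(x_{n+1},S_i)^2/(1+\gamma_T^{-1})$. Assumption 4 gives $\frac1m\sum_id(x_{n+1},S_i)^2\ge c^{-2}d(x_{n+1},S)^2$. Finally, $c^2(1+\gamma_T^{-1})\le2Q(T)$. $\square$

**Remark:** The optimal sets need not be affine, and the average loss $f$ need not be quasi-convex.

## 3 A Matching Lower Bound

### 3.1 Reduction to a Single Loss

We give two nodes mirror images of one loss $\phi$. Averaging then cancels all local progress outside a subspace of our choice.

**Lemma 4.** *Let $\phi:\mathbb R^D\to\mathbb R$ satisfy Assumptions 2 and 3, with unique minimizer $0$. Let $V\subseteq\mathbb R^D$ be a subspace, let $p_0\in V$ and $c\ge3$, and put $\delta=\sqrt2/c$. There is a two-node instance satisfying Assumptions 1–4, with linear optimal sets, and an initial point with the following property. If both nodes use the same step sizes and numbers of steps, then $d(x_n,S)=\|p_n\|/\delta$, where*

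$$p_{n+1}=p_n+\delta^2P_V(\hat p_n-p_n) \tag{4}$$

*and $\hat p_n$ is the result of running the GD steps of round $n$ on $\phi$ from $p_n$.*

**Proof:** Put $B=(\mathrm{Id}-\delta^2P_V)^{1/2}$. On $V\times\mathbb R^D$, define

$$A_\pm(z,v)=\delta z\pm Bv,\qquad f_\pm=\phi\circ A_\pm .$$

Then $A_\pm^*u=(\delta P_Vu,\pm Bu)$ and $A_\pm A_\pm^*=\mathrm{Id}$. Thus $S_\pm=\ker A_\pm$ and $d(x,S_\pm)=\|A_\pm x\|$, and $f_\pm$ inherit Assumptions 2 and 3. For $x=(z,v)$,

$$\tfrac12(\|A_+x\|+\|A_-x\|)\ge\max\{\delta\|z\|,\|Bv\|\}\ge\delta\|x\|/\sqrt2=\|x\|/c .$$

Hence $S=\{0\}$ and Assumption 4 holds. From $x_n=(p_n/\delta,0)$, the nodes return $x_n+A_\pm^*(\hat p_n-p_n)$. The average of these two points is $(p_{n+1}/\delta,0)$. $\square$

### 3.2 Construction of the Hard Loss

On the region that GD will visit, the sublevel sets of our loss resemble boxes. As the level falls from $2$ to $1$, the walls of $N$ coordinates move inward one at a time. Each wall travels a constant distance while the level changes by about $1/N$, so GD needs about $N$ steps to follow it.

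The difficulty is smoothness where a fast wall meets a slow one. We overcome it by placing a hierarchy of slower, weaker walls in front of each fast wall.

**A smooth maximum.** For a vector $v$ of any length, let

$$G(v)=\min_{e\in\mathbb R}\Big[e^2+\sum_j(v_j-e)_+^2\Big].$$

This function is convex, non-decreasing in each coordinate, and positively homogeneous of degree two. It vanishes when $v\le0$, and equals $v_+^2/2$ when $v$ is a scalar. The minimizer $e=e(v)$ satisfies $e=\sum_j(v_j-e)_+$, so

$$\tfrac12\max_j(v_j)_+\le e\le\max_j(v_j)_+ . \tag{5}$$

Testing the minimum with $e-\xi$ gives, for every vector $h$ and scalar $\xi$,

$$G(v+h-\xi\mathbf 1)\le G(v)+2\langle(v-e\mathbf 1)_+,h\rangle-2e\xi+\|h\|^2+\xi^2 . \tag{6}$$

With convexity, this shows that $\nabla G(v)=2(v-e\mathbf 1)_+$. The entries of the gradient sum to $2e$, and $\|\nabla G\|^2\le4G$.

**Blocks and clocks.** Put $q=2^{-1/9}$ and $H=80$. The parameters are $N=2^K\ge2$, $R\ge1$ and $0<\theta\le1-q$. Until we fix $\theta$ in Section 3.4, hidden constants do not depend on it.

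A point is $p=(y,w)$, where $y$ and $w$ have equal length. The vector $y$ consists of finitely many blocks of $N$ coordinates, labelled by distinct integers $\ell$. Halving a block repeatedly gives a binary tree of intervals $I$ of depths $k=0,\dots,K$. We identify its leaves with coordinates.

For a level $s>0$, the root of block $\ell$ has the *clock* $\tau(s)=4(4^\ell s-1)$. If an interval has clock $\tau$, its two children have clocks $2\tau-1$ and $2\tau-2$. Call $I$ *moving* if $\tau_I(s)\in[0,4]$. We will use three immediate facts.

- Within a block, clocks at the same depth differ by non-zero integers. Hence at most five intervals per depth are moving.
- The parent of a moving interval has its clock in $[1/2,3]$.
- Each of the conditions $\tau\le0$ and $\tau\ge4$ passes from an interval to its descendants, for which it is strict.

**Thresholds and weights.** Fix a $C^2$ function $\psi$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $\psi'>0$ on $(0,1)$. For $I$ of depth $k$ in block $\ell$, set

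$$b_I(s)=2^\ell\Big[H\psi(\tau_I-3)+2-q^k+\tfrac{1-q}2q^k\psi(\tau_I/4)\Big].$$

This function is non-decreasing in $s$, and locally constant where $I$ is not moving. It satisfies

$$H\psi(\tau_I-3)+1\le2^{-\ell}b_I\le H\psi(\tau_I-3)+2 . \tag{7}$$

Give leaves the weight $\theta_I=1$, and give intervals of depth $k<K$ the weight $\theta_I=\theta q^k$. Then $\sum_{I\ni j}\theta_I\le2$ for every coordinate $j$.

**The loss.** Define

$$F(y,s,a)=\sum_I\theta_I\,G\big(y_I-a\,b_I(s)\mathbf 1\big),$$

$$E(p,s,a)=\frac{(a-s)^2}s+F(y,s,a)+\Big(\frac{\|p\|}R-\sqrt s\Big)_+^2-s,\qquad \Gamma(p,s)=\min_{a\in\mathbb R}E(p,s,a).$$

The function $E$ is jointly convex in $(p,a)$, so $\Gamma$ is convex in $p$. The minimizing $a$ is unique, and it is at least $s$ because $F$ is non-increasing in $a$. For fixed $a>0$, the identity $(a-s)^2/s-s=a^2/s-2a$ shows that $E$ is strictly decreasing in $s$. Hence so is $\Gamma$.

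Dropping non-negative terms for a lower bound, and taking $a=s$ for an upper bound, we get

$$(\|p\|/R-\sqrt s)_+^2-s\le\Gamma(p,s)\le3\|p\|^2-s .$$

The upper bound also keeps the minimizing $a$ locally bounded, so $\Gamma$ is continuous.

For $p\ne0$, let $\phi(p)$ be the unique $s>0$ with $\Gamma(p,s)=0$, and set $\phi(0)=0$. Then $\phi$ is continuous, $\phi(p)\le3\|p\|^2$, and $0$ is its unique minimizer. It is quasi-convex because $\{\phi\le s\}=\{\Gamma(\cdot,s)\le0\}$ for every $s>0$.

**Rescaling.** Replacing $(p,s,a)$ by $(2p,4s,4a)$ and lowering every block label by one multiplies $E$ by four. This operation commutes with GD on $\phi$ and preserves the smoothness and error-bound constants. All estimates below are uniform over the set of labels, so we may rescale freely.

### 3.3 Smoothness and the Error Bound

Fix $p\ne0$, put $s=\phi(p)$, and let $a$ be the minimizer. The three non-negative terms of $E$ sum to $s$. Therefore

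$$s\le a\le2s,\qquad F\le s,\qquad\|p\|\le2R\sqrt s . \tag{8}$$

Let $g_I=\theta_I\nabla G(y_I-ab_I\mathbf 1)$, extended by zeros outside $I$, and let $\pi_I$ be the sum of its entries. Define

$$g=\nabla_pE=\sum_Ig_I+2\Big(\frac{\|p\|}R-\sqrt s\Big)_+\frac p{R\|p\|},$$

$$W=-\partial_sE=\frac{a^2}{s^2}+a\sum_I\pi_Ib_I'(s)+\frac{(\|p\|/R-\sqrt s)_+}{\sqrt s}\ \ge1 . \tag{9}$$

**Lemma 5.** *The function $\phi$ is $L_0$-smooth, where $L_0\ge6$ depends only on $\theta$. For $p\neq0$,*

$$\nabla\phi(p)=\frac gW,\qquad\langle\nabla\phi(p),p\rangle\ge\frac sW,\qquad\|\nabla\phi(p)\|\gtrsim\frac{\|p\|}{R(R+N)} .$$

**Proof:** Rescale so that $1\le s<4$. Only intervals in block $0$ can be moving. At depth $k$ in that block, $|b_I'|\lesssim2^k$ and $|b_I''|\lesssim4^k$ everywhere.

By (8) and $G\ge e^2$, each $\pi_I$ is at most $4$. Cauchy–Schwarz in each coordinate gives $\|\sum_Ig_I\|^2\le8F$, so $\|g\|\lesssim1$.

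Call $I$ *engaged* if it is moving and $\max_{j\in I}y_j\ge ab_I(s)$. Let $k$ be the largest depth of an engaged interval, with $k=0$ if there is none.

*Step 1: an engaged interval makes $W$ large.* We claim that

$$W\gtrsim\theta\,2^{2k/3}. \tag{10}$$

This is clear for $k=0$. Otherwise, let $J$ be the parent of an engaged interval $I$ of depth $k$. Since $\tau_J\in[1/2,3]$, we have $\psi(\tau_J-3)=0$ and $\psi'(\tau_J/4)\gtrsim1$. Consequently,

$$b_I-b_J\ge\tfrac{1-q}2q^{k-1},\qquad b_J'\gtrsim q^k2^k .$$

The first inequality gives $\max_{j\in J}(y_j-ab_J)\gtrsim q^k$, so (5) yields $\pi_J\gtrsim\theta q^{2k}$. By (9), $W\gtrsim\theta q^{3k}2^k=\theta2^{2k/3}$.

*Step 2: an expansion of $\Gamma$.* We claim that, for all sufficiently small $(h,\sigma)$,

$$\big|\Gamma(p+h,s+\sigma)-\langle g,h\rangle+W\sigma\big|\lesssim\|h\|^2+4^k\sigma^2 . \tag{11}$$

The neighborhood may depend on $p$ and on the parameters, but the constant does not.

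By (8) and $R\ge1$, the term $(\|p\|/R-\sqrt s)_+^2$ has a $C$-Lipschitz gradient near $(p,s)$, so its remainder is $O(\|h\|^2+\sigma^2)$. For the term $a^2/s$ we use the identity

$$\frac{(a+\alpha)^2}{s+\sigma}=\frac{a^2}s+\frac{2a}s\alpha-\frac{a^2}{s^2}\sigma+\frac{(\alpha-a\sigma/s)^2}{s+\sigma}. \tag{12}$$

Put $\xi_I=a(b_I(s+\sigma)-b_I(s))$. At most five intervals per depth are engaged, so geometric summation gives

$$\sum_{I\text{ engaged}}|\xi_I|\lesssim2^k|\sigma|,\qquad\sum_{I\text{ engaged}}\big(\xi_I^2+|\xi_I-ab_I'\sigma|\big)\lesssim4^k\sigma^2 . \tag{13}$$

If $I$ is not engaged, there are two possibilities. Either $\xi_I=0$ for small $\sigma$, or $g_I=0$ and the term of $I$ in $F$ vanishes near $(p,s)$ when $a$ is held fixed.

For the upper bound in (11), hold $a$ fixed and apply (6) to every term of $F$ that does not vanish locally. The remainders are bounded by (13) and by $\sum_I\theta_I\|h_I\|^2\le2\|h\|^2$.

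For the lower bound, replace $a$ by $a+\alpha$, where $\alpha$ is any real number. By convexity of $G$, the change in $F$ is at least

$$\sum_I\Big(\langle g_I,h\rangle-\pi_I\big(\alpha b_I+\xi_I+\alpha\xi_I/a\big)\Big).$$

Optimality of $a$ means that $2a/s-2-\sum_I\pi_Ib_I=0$. Hence (12) and (13) give

$$E(p+h,s+\sigma,a+\alpha)\ge\langle g,h\rangle-W\sigma+\frac{(\alpha-a\sigma/s)^2}{s+\sigma}-C2^k|\alpha\sigma|-C(\|h\|^2+4^k\sigma^2).$$

For every $\alpha$, the two terms involving $\alpha$ sum to at least $-O(4^k\sigma^2)$. This proves (11).

*Step 3: smoothness.* Take $\sigma=\phi(p+h)-s$, which tends to zero with $h$. Then $\Gamma(p+h,s+\sigma)=0$. For small $h$, (11) first gives $|\sigma|\lesssim\|h\|/W$. Substituting this back and using (10),

$$\Big|\phi(p+h)-\phi(p)-\frac{\langle g,h\rangle}W\Big|\lesssim\Big(\frac1W+\frac{4^k}{W^3}\Big)\|h\|^2\lesssim\theta^{-3}\|h\|^2 .$$

At the origin we have $0\le\phi(h)\le3\|h\|^2$. Thus, for $L_0=C\theta^{-3}$, both of the continuous functions $\frac{L_0}2\|\cdot\|^2\pm\phi$ have a local supporting hyperplane at every point. Both are therefore convex, which is equivalent to $L_0$-smoothness of $\phi$.

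*Step 4: the error bound.* By (11), $g=\nabla_p\Gamma(p,s)$. Convexity gives

$$\langle g,p\rangle\ge\Gamma(p,s)-\Gamma(0,s)=s .$$

This is the second assertion. With (8), it also gives $\|g\|\ge1/(4R)$.

On the support of $g_I$ we have $y_j>0$, so all contributions to $g$ are non-negative there. Hence $\pi_I\le\sqrt{|I|}\,\|g\|$. By (8) and (9),

$$W\le5+C\sum_{j=0}^K2^j\sqrt{N2^{-j}}\,\|g\|\lesssim(R+N)\|g\| .$$

Since $\|p\|\le4R$, the last assertion follows. $\square$

### 3.4 Slow Local Progress

Let $\bar y$ have the value $H2^{-\ell}$ throughout block $\ell$. Call $p=(y,w)$ *admissible* if $0\le y\le\bar y$ and $\|p\|\le R$. Call a coordinate of block $0$ *high* if its value is at least $H/4$.

**Lemma 6.** *There is an absolute constant $C_1\ge H$, independent of $\theta$, such that the following hold at every admissible point with a high coordinate.*

*(i) The gradient $\nabla\phi(p)$ vanishes on $w$ and on all blocks $\ell\ge1$. Moreover, $0\le\partial_j\phi(p)\le4y_j$ for every coordinate $j$ of $y$.*

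*(ii) If the gradient is non-zero on block $0$, then $\|y\|\le C_1\sqrt N$.*

*(iii) We have $\displaystyle\sum_{j\text{ high}}\partial_j\phi(p)\le\frac{C_1}N+C_1\theta\langle\nabla\phi(p),p\rangle$.*

**Proof:** Keeping only the leaves in the inequality $F\le s$ gives

$$\sum_j(y_j-ab_j)_+^2\le2s . \tag{14}$$

If $s\le1$, then (7) and (8) give $ab_j\le4$ in block $0$. By (14), $y_j\le4+\sqrt2<H/4$ throughout that block, a contradiction. Thus $s>1$, and the term involving $\|p\|/R$ contributes nothing to $g$.

An interval in a block $\ell\ge0$ with $\tau_I\ge4$ has $ab_I>H$, so $g_I=0$. This applies to all blocks $\ell\ge1$. The bounds on $\partial_j\phi$ follow from $W\ge1$ and $0\le(g_I)_j\le2\theta_Iy_j$. This proves (i).

If $s\ge2$, the gradient also vanishes on block $0$, and (ii) and (iii) are immediate. Assume $s<2$, so that $1<a<4$.

In blocks $\ell<0$ we have $ab_j\le8\cdot2^\ell$. By (14), these blocks together have norm $O(\sqrt N)$. The other blocks have norm at most $2H\sqrt N$ because $0\le y\le\bar y$. This proves (ii).

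Now let $j$ be high. By (14), $20\le4b_j+2$. By (7), this gives $H\psi(\tau_j-3)\ge5/2$, and in particular $\tau_j>3$.

If also $\pi_j>0$, then $b_j<H$, so $H\psi(\tau_j-3)\le H-1$. Thus $\tau_j-3$ lies in a fixed compact subset of $(0,1)$. This can hold for at most one leaf, and it implies $b_j'\gtrsim N$. By (9), $\pi_j/W\lesssim1/N$. This bounds the contribution of the leaves to (iii).

Finally, let $I$ be an interval of depth $k<K$ that contains a high coordinate and has $g_I\ne0$. The first condition forces $\tau_I>0$ and the second forces $\tau_I<4$, so $I$ is moving. By (5), $\pi_I\le2H\theta q^k$. All such intervals together contribute $O(\theta/W)$, and $1/W\le\langle\nabla\phi(p),p\rangle$ by Lemma 5. $\square$

From now on we fix

$$\theta=\frac1{4C_1+64C_1^3}.$$

Both $\theta$ and $L_0$ are now absolute constants.

**Lemma 7.** *Let $p=(y,w)$ be admissible, with $\|y\|\le4C_1\sqrt N$ and every coordinate of block $0$ at least $H/2$. Run at most $T\le\theta N^2$ steps of GD on $\phi$, with step sizes in $(0,1/L_0]$.*

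*Every iterate is admissible and has a high coordinate. The end point is $(\hat y,w)$, where $0\le\hat y\le y$ and the blocks $\ell\ge1$ are unchanged. The decrease $\Delta$ in the mean of block $0$ satisfies*

$$\Delta\le4C_1\Big(\frac T{N^2}+\theta\,\frac{\|y\|^2-\|\hat y\|^2}N\Big)\le1 . \tag{15}$$

*If $\Delta>0$, then $\|\hat y\|\le C_1\sqrt N$.*

**Proof:** Suppose that the iterates $p^0,\dots,p^{t-1}$ are admissible and each has a high coordinate. By Lemma 6(i), the coordinates of $y$ stay non-negative and do not increase, while $w$ and the later blocks stay fixed. Hence $p^t$ is admissible.

A coordinate of block $0$ loses at most $H$ in total. If it ceases to be high, it has lost at least $H/4$ during steps that began while it was high. In all cases, its total loss is at most four times its loss during such steps.

Sum Lemma 6(iii) over the steps and apply (3) with $x^*=0$. Since the step sizes are at most $1$, the total loss of block $0$ is at most

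$$4C_1\big(t/N+\theta(\|y\|^2-\|y^t\|^2)\big)\le(4C_1+64C_1^3)\theta N=N .$$

Its mean is therefore at least $H/2-1$, so $p^t$ has a high coordinate. This completes the induction and proves (15). The final assertion follows from Lemma 6(ii), since $\|y^t\|$ is non-increasing. $\square$

### 3.5 Slow Global Progress

We can now match Theorem 3.

**Theorem 8.** *There is an absolute constant $C$ with the following property. Let $0<\mu\le L$, $c\ge3$, $1\le T\le\infty$ and $n\ge1$. There is a finite-dimensional two-node instance satisfying Assumptions 1–4, with linear optimal sets, and a point $x_0\notin S$ for which*

$$d(x_n,S)\ge\tfrac14\exp\big(-Cn/Q(T)\big)\,d(x_0,S).$$

*This holds for every schedule, shared by the two nodes, with at most $T$ local steps per round and all step sizes in $(0,2/L)$.*

**Proof:** *Choice of parameters.* For $1\le M\le N$, take $R=4C_1\sqrt{MN}$. By Lemma 5, the function $\frac L{2L_0}\phi$ is $L$-smooth. It satisfies Assumption 3 provided that

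$$C_2\sqrt{MN^3}\le\kappa, \tag{16}$$

where $C_2\ge1$ is an absolute constant. A step of size below $2/L$ on this function is a step of size below $1/L_0$ on $\phi$.

For finite $T$, let $N$ be the least power of two with $\theta N^2\ge T+\kappa$, and put $M=\kappa^2/(C_2^2N^3)$. Then $M\le N$, and (16) holds with equality.

*The case $T=\infty$ or $M<1$.* Here $Q(T)\lesssim c^2$. Indeed, $M<1$ gives $\kappa^2\lesssim(T+\kappa)^{3/2}$. This implies $\kappa^2\lesssim T^{3/2}$ if $T\ge\kappa$, and $\kappa\lesssim1$ otherwise.

Apply Lemma 4 to the loss $Lp^2/2$ on $V=\mathbb R$, with $p_0=1$. Local training cannot increase $|p|$, so (4) gives

$$|p_{j+1}|\ge(1-4/c^2)|p_j|\ge e^{-8/c^2}|p_j| .$$

This proves the theorem in this case.

*The case $M\ge1$.* Use the block labels $0,\dots,n$. Let $\Pi$ replace each coordinate by the mean of its block. Apply Lemma 4 to $\frac L{2L_0}\phi$ with

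$$V=\{(y,\sqrt{M-1}\,y):\Pi y=y\},\qquad p_0=(\bar y,\sqrt{M-1}\,\bar y).$$

On $V$ we have $\|p\|=\sqrt M\|y\|$. Write $y^{(j)}$ for the $y$-part of $p_j$. Whenever local training leaves $w$ unchanged, (4) becomes

$$y^{(j+1)}=(1-\lambda)y^{(j)}+\lambda\Pi\hat y^{(j)},\qquad\lambda=\frac2{c^2M}. \tag{17}$$

Stage $0$ begins at round $0$. Stage $\ell$ ends, and stage $\ell+1$ begins, when the common value of block $\ell$ at the server falls below half its initial value. We prove by induction that, at the start of stage $\ell$,

$$0\le y\le\bar y,\qquad y=\bar y\ \text{ on blocks }\ell,\ell+1,\dots,\qquad\|y\|\le4C_12^{-\ell}\sqrt N . \tag{18}$$

This holds for $\ell=0$ because $\|\bar y\|\le2H\sqrt N$.

For the inductive step, rescale so that the current block has label $0$. By (17) and the choice of $R$, Lemma 7 applies in every round of the stage. Later blocks stay fixed, and the coordinates of $y$ stay non-negative and do not increase.

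Let $\Delta_j$ be the local decrease in the mean of block $0$ in round $j$, and put $D_j=\|y^{(j)}\|^2-\|\hat y^{(j)}\|^2$. Convexity of the squared norm gives

$$\|y^{(j+1)}\|^2\le\|y^{(j)}\|^2-\lambda D_j .$$

Hence $\lambda\sum_jD_j\le16C_1^2N$ over the stage. If the stage ends after $n'$ rounds, then (15) gives

$$40=\frac H2<\lambda\sum_j\Delta_j\le\frac{4C_1\lambda Tn'}{N^2}+64C_1^3\theta\le\frac{4C_1\lambda Tn'}{N^2}+1 .$$

Therefore

$$n'\ge\frac{N^2}{C_1\lambda T}. \tag{19}$$

Since $\Delta_j\le1$, at least $40/\lambda$ rounds of the stage have $\Delta_j>0$. In each of them $\|\hat y^{(j)}\|\le C_1\sqrt N$, so (17) multiplies $(\|y\|-C_1\sqrt N)_+$ by at most $1-\lambda$. The other rounds do not increase this quantity. At the end of the stage,

$$\|y\|\le(1+3e^{-40})C_1\sqrt N\le2C_1\sqrt N .$$

This proves (18) for the next stage.

By (19), after $n$ rounds the stage index satisfies $\ell\le C_1\lambda Tn/N^2$. Block $\ell$ retains at least half its initial value, so

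$$\frac{d(x_n,S)}{d(x_0,S)}=\frac{\|y^{(n)}\|}{\|\bar y\|}\ge\frac14\,2^{-\ell}.$$

It remains to note that

$$\frac{N^2}{\lambda T}=\frac{c^2MN^2}{2T}=\frac{c^2\kappa^2}{2C_2^2NT}\gtrsim Q(T).$$

Indeed, the middle expression is at least $c^2/2$, and $N\lesssim\sqrt{T+\kappa}$. $\square$

**Remark:** (1) Requiring affine optimal sets, as in [1, Section 3.1], does not improve the worst-case rate under Assumptions 1–4.

(2) The linear rate in [1, Section 2.2] is stated with $c^{-1}$, although its proof gives $c^{-2}$. The quadratic example above shows that the square is necessary.

The construction also determines the rate of ordinary GD.

**Theorem 9.** *For one loss satisfying Assumptions 1–3, GD with step size $1/L$ shrinks the distance to the optimal set by a factor $\varepsilon\le1/8$ within $O(\kappa^{4/3}\log(1/\varepsilon))$ steps. For $\kappa$ above an absolute constant and unrestricted dimension, this order is necessary for every sequence of step sizes in $(0,2/L)$.*

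**Proof:** For the upper bound, apply Theorem 3 with $m=c=1$ and $T=\lceil\kappa^{4/3}\rceil$, so that $Q(T)\le2$.

For the lower bound, take $M=1$ and $R=4C_1\sqrt N$, where $N$ is the largest power of two satisfying (16). Then $N^2\gtrsim\kappa^{4/3}$. Given a number of steps $t$, use the block labels $0,\dots,t+1$ and run GD on $\frac L{2L_0}\phi$ from $(\bar y,0)$.

Let stage $\ell$ end when every coordinate of block $\ell$ is below a quarter of its initial value. Suppose that (18) holds at the start of a stage, and rescale so that $\ell=0$. Lemma 6 applies throughout the stage. Later blocks therefore stay fixed, and $\|y\|\le C_1\sqrt N$ at its end. This gives (18) for the next stage.

By Lemma 7, each stage lasts at least $\theta N^2$ steps. After $t$ steps the stage index satisfies $\ell\le t/(\theta N^2)$, and block $\ell+1$ is untouched. Hence $\|p^t\|\ge2^{-\ell-2}\|p^0\|$, which proves the claim. $\square$

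## 4 The Trade-off between Communication and Computation

We adopt the cost model of [1, Section 4]. For each node, a round of communication costs one unit and a gradient evaluation costs $r>0$ units.

**Corollary 10.** *Let $c\ge3$ and $0<\varepsilon\le1/8$, and run Algorithm 1 with $\eta=1/L$ and $T_i=T<\infty$. Over all instances satisfying Assumptions 1–4, in any dimension, the worst-case cost per node of reaching $d(x_n,S)\le\varepsilon\,d(x_0,S)$ is*

$$\Theta\big((1+rT)\,Q(T)\log(1/\varepsilon)\big).$$

*For every $r$, the choice $T^*=\lceil\kappa^{4/3}\rceil$ minimizes this cost up to an absolute factor.*

**Proof:** The formula follows from Theorems 3 and 8. For every $T$ we have $Q(T)\ge c^2$. Considering $T\ge\kappa^{4/3}$ and $T\le\kappa^{4/3}$ separately also gives

$$TQ(T)=c^2\Big(T+\frac{\kappa^2}{\sqrt{T+\kappa}}\Big)\ge\frac{c^2\kappa^{4/3}}{\sqrt2}.$$

On the other hand, $Q(T^*)\le2c^2$ and $T^*Q(T^*)\le4c^2\kappa^{4/3}$. $\square$

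**Quasi-convex case.** Long local runs are preferable even when communication is free. On the instance of Theorem 8 for $T=1$, GD on $f$ with step sizes below $2/L$ needs $\Omega(c^2\kappa^{3/2}\log(1/\varepsilon))$ gradients per node. On the same instance, model averaging with $T^*$ local steps needs only $O(c^2\kappa^{4/3}\log(1/\varepsilon))$.

**Convex case.** This saving does not occur in the worst case over convex losses. For them, we can replace (2) by

$$\langle\nabla f_i(x),x-x^*\rangle\ge f_i(x)\ge\mu\,d(x,S_i)^2/4 .$$

Lemma 2 then holds with $\gamma_T=T/(4\kappa)$, and the proof of Theorem 3 gives $O(c^2(1+\kappa/T)\log(1/\varepsilon))$ rounds.

For $c\ge3$ this is tight. Lemma 4 applied to $\mu p^2/2$ gives $|p_{j+1}|\ge(1-4c^{-2}\min\{1,T/\kappa\})|p_j|$. The worst-case number of gradients per node is therefore of order $c^2(T+\kappa)\log(1/\varepsilon)$, which increases with $T$.

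## 5 Conclusion

We determined, up to absolute constants, the worst-case rate of model averaging for smooth quasi-convex losses that share a minimizer and satisfy an error bound and a separation condition with $c\ge3$. Local steps give a linear speedup up to $T\approx\kappa$, a superlinear speedup up to $T\approx\kappa^{4/3}$, and no further improvement in order after that. The lower bound concerns Algorithm 1 with a shared schedule and step sizes below $2/L$, and it uses a dimension that grows with the parameters. We leave open the rate in fixed dimension and the best rate over all distributed first-order methods.
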